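\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cst}{C_{\rm st}}
\newcommand{\shn}[1]{\|#1\|_{\rm sh}}
\newcommand{\stn}[1]{\|#1\|_{\rm st}}

\begin{document}

\title{Stabilizer measurements learn Pauli operators\\ with at most quasi-polynomial overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much is lost by restricting classical shadows to stabilizer bases when the goal is to learn Pauli expectation values.
We show that any shadow protocol on $N$ qubits can be replaced by a randomized stabilizer measurement, in such a way that every Pauli operator of squared shadow norm $C$ gets squared shadow norm at most $\exp[\operatorname{polylog}(C)\log^2 N]$.
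Hence any family of Pauli operators that can be learned from polynomially many single-copy measurements, even adaptive and non-Clifford ones, can be learned from quasi-polynomially many Clifford measurements.
The previous general bound was $N^{O(C)}$.
The result follows from a structure theorem: the Pauli operators with large expectation value in one state have a fractional cover by quasi-polynomially many commuting sets.
This is a quasi-polynomial form of a conjecture of King, Gosset, Kothari and Babbush, whose original form is false.
We also prove a bound $e^{2(C-1)}$ that does not depend on system size.
\end{abstract}

\section{Introduction}

Classical shadows predict many properties of a quantum state from measurements in randomly chosen bases~\cite{HKP}.
The number of shots they need depends on how well the bases are adapted to the observables.
Ippoliti~\cite{Ippoliti} showed that simple entangled bases can change the exponent: for suitable Pauli operators of weight $k$, Bell and GHZ measurements lower the cost from $3^k$ to $3^{k/2}$ and $(3/2)^k$.
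He also showed that the last scaling is optimal among stabilizer measurements, by counting how many target operators can commute with one another.

This counting argument applies to any family of Pauli operators, and it reduces the design of a stabilizer protocol to a combinatorial problem.
It says nothing, however, about bases of non-stabilizer states.
Such a basis can give a little information about each of very many non-commuting operators, and it sometimes beats all stabilizer bases~\cite{XSW,SLH}.
The known bounds allowed this advantage to be as large as possible.
A family might be learnable from $\operatorname{poly}(N)$ shots and yet need $2^{\Omega(N)}$ shots with stabilizer measurements.

In this work we rule this out.
Every measurement ensemble can be rounded to a stabilizer ensemble at quasi-polynomial cost, for all Pauli operators at once and with no assumption on their weight or geometry.
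Up to this overhead, counting commuting operators decides what can be learned from single copies of a state.

\subsection{Review}

A Pauli-invariant shadow protocol on $N$ qubits is a distribution over pure states $\psi$ that is invariant under the Pauli group.
The measurement operators are the projectors $|\psi\rangle\langle\psi|$, weighted by $2^N$ times their probability.
The shadow channel is diagonal in the Pauli basis~\cite{Bu}, with eigenvalues and shadow norms
\begin{equation}
\lambda_P=\E_\psi\langle\psi|P|\psi\rangle^2,\qquad \shn{P}^2=\lambda_P^{-1}.
\end{equation}
Any distribution over states can be made Pauli-invariant without changing $\lambda_P$.
For an ensemble of stabilizer states, $\lambda_P$ is the probability that the basis ``hits'' $P$, meaning that $\pm P$ lies in its stabilizer group.
In that case we write the shadow norm as $\stn{P}$.

For a family $\F$ of Pauli operators, let $C(\F)$ be the minimum of $\max_{P\in\F}\shn{P}^2$ over all ensembles.
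Let $\Cst(\F)$ be the minimum over stabilizer ensembles.
Chen, Gong and Ye~\cite[Theorems 3 and 4]{CGY} proved that estimating all of $\F$ to accuracy $\epsilon$ by arbitrary, possibly adaptive, single-copy measurements takes between $\Omega(C/\epsilon^2)$ and $O(C\log|\F|/\epsilon^2)$ copies.
For Clifford measurements the same holds with $\Cst$ in place of $C$.

Given a probability distribution $\pi$ on Pauli operators, let $h(\pi)$ be the largest mass of a mutually commuting set.
Every commuting set is hit by some stabilizer basis, so the minimax theorem gives
\begin{equation}\label{eq:minimax}
\Cst(\F)^{-1}=\min_{\pi\text{ on }\F}h(\pi).
\end{equation}
Thus $\Cst$ is the fractional chromatic number of the anticommutation graph of $\F$.
Eq.~\eqref{eq:minimax} is the general form of the counting argument.

\section{Rounding to stabilizer bases}

\subsection{Sample complexity}

Our main result is the following.

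\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ with the following property.
For every ensemble on $N$ qubits there is a stabilizer ensemble such that, for all Pauli operators $P$,
\begin{equation}
\stn{P}^2\le\exp\!\big[\ln^{\gamma}(8\shn{P}^2)\,\ln^2(8N)\big].
\end{equation}
In particular, $C(\F)\le\Cst(\F)\le\exp[\ln^\gamma(8C(\F))\ln^2(8N)]$ for every family $\F$.
\end{theorem}

It follows from a statement about a single state.

\begin{theorem}\label{thm:state}
There is an absolute constant $\gamma'$ with the following property.
Let $\rho$ be an $N$-qubit state, let $0<\tau\le1$, and let $\pi$ be any distribution on Pauli operators that satisfy $|\operatorname{Tr}(\rho P)|\ge\tau$. Then
\begin{equation}
h(\pi)\ge\exp\!\big[-\ln^{\gamma'}(8/\tau)\,\ln^2(8N)\big].
\end{equation}
\end{theorem}

To deduce Theorem~\ref{thm:main}, let $\F_i=\{P:\lambda_P\ge2^{-i}\}$ for $i\ge1$, and take any distribution $\pi$ on $\F_i$.
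Some state of the ensemble has $\E_{P\sim\pi}\langle P\rangle^2\ge2^{-i}$.
In that state, the operators with $\langle P\rangle^2\ge2^{-i-1}$ have mass at least $2^{-i-1}$.
Applying Theorem~\ref{thm:state} to them gives $\ln[1/h(\pi)]=O(i^{\gamma'}\ln^2(8N))$.
By Eq.~\eqref{eq:minimax}, the same bound holds for $\ln\Cst(\F_i)$.

Now run the optimal stabilizer ensemble for $\F_i$ with probability $2^{-i}$.
Each $P$ with $\lambda_P>0$ belongs to an $\F_i$ with $i=O(\ln(8\shn{P}^2))$.
Since $\ln 8>2$, all constant factors can be absorbed into $\gamma$. This proves Theorem~\ref{thm:main}.

\subsection{Some use cases}

\paragraph{Efficiently learnable families.}
Suppose that some single-copy protocol learns $\F$ to small constant accuracy from $\operatorname{poly}(N)$ copies.
Then $C(\F)\le\operatorname{poly}(N)$, so a non-adaptive Clifford protocol learns $\F$ from $\exp[\operatorname{polylog}(N)]$ copies.
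The families that are learnable at quasi-polynomial cost are the same for Clifford and for arbitrary single-copy measurements.

\paragraph{Lower bounds by counting.}
Suppose that no commuting subset contains more than a fraction $e^{-t}$ of $\F$. Then
\begin{equation}
C(\F)\ge\tfrac18\exp\!\big[(t/\ln^2(8N))^{1/\gamma}\big].
\end{equation}
An exponential lower bound for stabilizer bases therefore gives a stretched-exponential one for all single-copy protocols.

\paragraph{Two-copy protocols.}
The Clifford protocol of Ref.~\cite{KGKB} first finds the Pauli operators with large expectation value by Bell sampling, and then measures them in commuting groups.
It uses $O(N/\epsilon^4+\Cst N/\epsilon^2)$ copies, where $\Cst$ refers to a set of operators with $|\langle P\rangle|=\Omega(\epsilon)$.
By Theorem~\ref{thm:state}, this number is quasi-polynomial in $N/\epsilon$ for an optimal grouping.

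\section{Finding commuting subsets}\label{sec:proof}

This section proves Theorem~\ref{thm:state}.
We choose the signs of the operators so that $\operatorname{Tr}(\rho P)\ge\tau$, and denote the signed operators by $a,b$.
Define $\chi(a,b)=\pm1$ by $ab=\chi(a,b)\,ba$.
For tuples $S=(a_1,\dots,a_k)$ and $T=(b_1,\dots,b_m)$, and for a nonnegative measure $\alpha$, put
\begin{equation}
Q_S=a_1\cdots a_k,\qquad \chi(S,T)=\prod_{i,j}\chi(a_i,b_j),\qquad H_\alpha=\sum_a\alpha(a)\,a.
\end{equation}
We set $L=\ln(8/\tau)>2$ and $\ln_+=\max(\ln,0)$.
We write $D(\cdot\|\cdot)$ for relative entropy and often use the standard bound
\begin{equation}\label{eq:logplus}
\E_\nu\ln_+(\nu/\mu)\le D(\nu\|\mu)+1 .
\end{equation}
Implicit constants are absolute, and numerical constants are not optimized.

The goal is to find two large sets of operators that commute with each other.
One of them then has at most half of the symplectic rank, and we can iterate.
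To measure progress, define the \emph{defect} of two distributions $\alpha,\beta$ as the smaller of the probabilities that independent samples from them commute and anticommute.
We will halve the defect repeatedly.

Each halving has three steps.
First, the existence of the state forces some long products of the $a$'s to have a noticeable commutation bias against the $b$'s.
These products are exponentially rare.
Second, an entropy argument lowers the exponential rate to a small constant.
Third, we exchange the roles of the two sides and obtain products of $b$'s that have the same commutation sign with almost all $a$'s.
From these we read off a pair of distributions with smaller defect.

\subsection{A stable subfamily}

We begin by passing to a subfamily in which all large parts behave alike.

\begin{lemma}\label{lem:stable}
Let $\kappa\ge100$.
There are a set $A_0$ with $\pi(A_0)\ge\tau^\kappa$ and a number $\theta\in[\tau,1]$ with the following properties.
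Put $\pi_0=\pi(\cdot|A_0)$, and call a nonnegative measure $\alpha$ \emph{admissible} if $\alpha\le e^{\kappa/100}\pi_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha$ is admissible with total mass $x\le1$, then $\|H_\alpha\|\le1.02\,\theta\sqrt x$.
\item If $\alpha,\beta$ are admissible distributions, then $\|H_\alpha^kH_\beta^m\|\ge\frac12(\theta/2)^{k+m}$ for all $k,m\ge1$.
\item For such $\alpha,\beta$, the operators $H_\alpha$ and $H_\beta$ do not anticommute.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A_0$ to maximize $\pi(A)^{1/\kappa}\|H_{\pi(\cdot|A)}\|$, and let $\theta=\|H_{\pi_0}\|$.
The maximum is at least $\|H_\pi\|\ge\tau$, which gives the bounds on $\pi(A_0)$ and $\theta$.
By maximality,
\begin{equation}\label{eq:max}
\Big\|\sum_{a\in A}\pi_0(a)\,a\Big\|\le\theta\,\pi_0(A)^{1-1/\kappa}\qquad\text{for all }A\subseteq A_0 .
\end{equation}
Let $\alpha=w\pi_0$ with $0\le w\le K=e^{\kappa/100}$.
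Integrating Eq.~\eqref{eq:max} over the level sets of $w$ and using concavity gives
$\|H_\alpha\|\le\theta\int_0^K\pi_0(w>t)^{1-1/\kappa}dt\le\theta K^{1/\kappa}x^{1-1/\kappa}$. This proves (i).

The claims are unchanged if all signs are reversed, so we may take a unit vector $\psi$ with $H_{\pi_0}\psi=\theta\psi$.
Apply Eq.~\eqref{eq:max} to $A_0\setminus\{a\}$, with $x=\pi_0(a)>0$:
\[
\theta-x\langle a\rangle_\psi\le\theta(1-x)^{1-1/\kappa}\le\theta-\theta x(1-1/\kappa).
\]
Hence $\langle H_\alpha\rangle_\psi\ge0.99\,\theta$ for every admissible distribution $\alpha$.

Let $\Pi_\alpha$ project onto the eigenvalues of $H_\alpha$ that are at least $\theta/2$.
Markov's inequality and (i) give $\|(1-\Pi_\alpha)\psi\|^2\le0.03/0.52<1/16$.
Therefore
$\frac12\le\|\Pi_\alpha\Pi_\beta\|\le(2/\theta)^{k+m}\|H_\alpha^kH_\beta^m\|$, which is (ii).
Finally, if $H_\alpha$ and $H_\beta$ anticommuted, we would have $1.98\,\theta\le\|H_\alpha+H_\beta\|\le1.02\sqrt2\,\theta$, which is false.
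\end{proof}

The central step is the following.

\begin{proposition}\label{prop:half}
There is an absolute constant $\gamma_0$ with the following property.
Let $\alpha,\beta$ be distributions with defect at most $\delta\in(0,1]$, such that $2\alpha$ and $2\beta$ are admissible.
Then there are distributions $\alpha'\le\exp(L^{\gamma_0})\alpha$ and $\beta'\le\exp(L^{\gamma_0})\beta$ with defect at most $\delta/2$.
\end{proposition}

The point is that the loss does not depend on $\delta$.
The proof takes up the next three subsections.

\subsection{Biased products}

Write $a\sim b$ for a relation, commuting or anticommuting, that has probability at most $\delta$.
At least half of the mass of $\alpha$ satisfies
\begin{equation}\label{eq:degree}
\beta\{b:a\sim b\}\le2\delta .
\end{equation}
We condition $\alpha$ on this set, which costs a factor of $2$ and leaves it admissible.

For a tuple $S$, let $n_S(b)$ be the number of its entries with $a_i\sim b$.
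Given an integer $p\geq 1$ and a set $B_0$, define the \emph{load} of $S$ by
\begin{equation}
\ell(S)=\Big[\sum_{b\in B_0}\beta(b)\,\big(n_S(b)/|S|\big)^p\Big]^{1/p}.
\end{equation}
By Minkowski's inequality, the load of a concatenation is at most the larger of the two loads.

A \emph{certificate} with parameters $(k,c,M,\Lambda,G)$ consists of a distribution $\mu$ on the support of $\alpha$ and signs $\sigma(b)$.
We require that a tuple $S$ drawn from $\mu^k$ satisfies all of the following with probability at least $e^{-ck}$:
\begin{equation}\label{eq:cert}
\Big|\sum_{b\in B_0}\beta(b)\sigma(b)\chi(S,b)\Big|\ge e^{-M},\qquad
\ell(S)\le\Lambda,\qquad
\frac1k\sum_{i=1}^k\ln_+\frac{\mu(a_i)}{\alpha(a_i)}\le G .
\end{equation}
The first condition is the bias.
The second keeps $S$ away from parts of the family where the relation is much denser than $\delta$.
The third keeps $\mu$ close to $\alpha$.
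We write $f(S)=\sum_{b\in B_0}\beta(b)\chi(S,b)$ for the bias with $\sigma=1$.

\begin{lemma}\label{lem:base}
Let $q\ge p/\delta$ be an integer and let $\Lambda_0=1.6\cdot10^5\delta$.
For a suitable $B_0$, the choice $\mu=\alpha$, $\sigma=1$ is a certificate with parameters $(2q,\,6L^2,\,5L,\,\Lambda_0,\,0)$.
\end{lemma}

\begin{proof}
Take a tuple $S$ of length $2q$ and a set $I$ of $q$ positions.
Let $y$ be the entries in $I$ and $u$ the others, and put
$B_y=\{b:n_y(b)\le2\cdot10^4\delta q\}$.
By Eq.~\eqref{eq:degree} and Markov's inequality, $\beta(B_y)\ge1-10^{-4}$.
Call $I$ \emph{good} for $S$ if $\ell(u)\le\Lambda_0$ when the load is computed with $B_0=B_y$.

Every $S$ has a good $I$.
To see this, choose $I$ uniformly, fix $b$, and let $n=n_S(b)$.
If $n>\Lambda_0q$, then $b\in B_y$ requires $n_y(b)\le n/8$.
By Hoeffding's bound for sampling without replacement~\cite{Hoeffding}, this has probability at most $e^{-2(3/8)^2n}\le e^{-n/4}$.
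Since $n^pe^{-n/4}\le(4p)^p\le(\Lambda_0q)^p$, we have $\E_I[1_{b\in B_y}n_u(b)^p]\le(\Lambda_0q)^p$ for every value of $n$.
Averaging over $b$ proves the claim.

Let $m=\lceil4qL\rceil$.
Write $H_\alpha^{2q}=\E_SQ_S$ and split the tuples according to their first good $I$.
There are at most $4^q$ classes, and $Q_S=\pm Q_yQ_u$.
By Lemma~\ref{lem:stable}(ii) and the triangle inequality, we can fix $I$ and $y$ so that
\begin{equation}
\|WH_\beta^m\|\ge\tfrac12(\theta/4)^{2q}(\theta/2)^m\ge(\theta/4)^m,
\qquad W=\E_{u\sim\alpha^q}\,w(u)Q_u .
\end{equation}
Here we have set $B_0=B_y$, and $w(u)\in\{0,\pm1\}$ vanishes unless $\ell(u)\le\Lambda_0$.

Split $\beta=\beta_0+\beta_1$ into its restrictions to $B_0$ and to the complement, and expand $H_\beta^m$ into $2^m$ words in $H_{\beta_0}$ and $H_{\beta_1}$.
Some word $X$ has $\|WX\|\ge(\theta/8)^m$.
By Lemma~\ref{lem:stable}(i), a word with at least $m/2$ letters $H_{\beta_1}$ has norm at most $(0.102\,\theta)^m$.
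Since $\|W\|\le1$, at least half of the letters of $X$ are $H_{\beta_0}$.

We have $X=\sum_T\xi(T)Q_T$ for a product measure $\xi$ of mass at most one.
Moving $Q_T$ to the left gives $WX=\sum_T\xi(T)\,Q_T\,\E_u[w(u)\chi(u,T)Q_u]$.
For a unit vector $\phi$, the Cauchy--Schwarz inequality yields
\[
\|WX\phi\|^2\le\sum_T\xi(T)\big\|\E_u\,w(u)\chi(u,T)Q_u\phi\big\|^2
\le\E_{u,u'}|w(u)w(u')|\,|f(u,u')|^{m/2}.
\]
In the last step the sum over $T$ factorizes. Each letter $H_{\beta_0}$ contributes $f(u,u')$, and each other letter contributes at most $1$ in modulus.

The right side is therefore at least $(\theta/8)^{2m}\ge e^{-2mL}$.
Pairs with $|f|<e^{-5L}$ contribute at most $\frac12e^{-2mL}$.
So the concatenation $(u,u')$ has $|f|\ge e^{-5L}$ and load at most $\Lambda_0$ with probability at least $\frac12e^{-2mL}\ge e^{-12qL^2}$.
\end{proof}

\subsection{Making biased products likely}

We now lower the rate $c$.
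Either we fix some entries of a biased tuple and update $\mu$, or we multiply two biased tuples that share some entries, which cancel.

\begin{lemma}\label{lem:step}
Suppose there is a certificate with $M\ge10$, $G\ge\max(c,1)$, $k\ge\max(10^5,21p)$ and $ck\ge10^4M$.
Then there is one, for the same $B_0$, with parameters
\begin{equation}
\big(k',\ 0.99c,\ 3M,\ \Lambda',\ 10^5G\big),\qquad k/21\le k'\le2k,\qquad \Lambda'=10^{3/p}\Lambda+21p/k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be $\mu^k$ conditioned on Eq.~\eqref{eq:cert}.
It is invariant under permutations of the entries, and $\nu\le e^{ck}\mu^k$.

We first check that sub-tuples keep a small load.
If $u$ consists of the entries in any fixed set of at least $k/21$ positions, then
\begin{equation}\label{eq:subload}
\nu\{\ell(u)>\Lambda'\}\le10^{-3}.
\end{equation}
Indeed, let $U(S)=\sum_{b\in B_0}\beta(b)\binom{n_S(b)}{p}\big/\binom{|S|}{p}$.
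Then $U(S)\le\ell(S)^p$ and $\ell(u)\le U(u)^{1/p}+p/|u|$.
Permutation invariance gives $\E_\nu U(u)=\E_\nu U(S)\le\Lambda^p$, and Eq.~\eqref{eq:subload} follows from Markov's inequality.

Let $D_t$ be the relative entropy of the first $t$ entries with respect to $\mu^t$, so that $D_k\le ck$. Put
\[
d_{t+1}=D_{t+1}-D_t\ge0,\qquad m_t=\frac{D_k-D_t}{k-t},\qquad s=\lfloor k/20\rfloor\ge k/21 .
\]

\emph{Case 1: $m_t-d_{t+1}\le0.9c$ for some $0\le t<k-s$.}
Write $S=(y,u)$ with $|y|=t$ and $|u|=k'=k-t$.
Given $y$, all entries of $u$ have the same distribution, which we call $\mu_y$.
The chain rule gives
\[
\E_yD(\mu_y\|\mu)=d_{t+1},\qquad
\E_yD\big(\nu(\cdot|y)\,\|\,\mu_y^{k'}\big)=k'(m_t-d_{t+1})\le0.9ck' .
\]
The second expression is nonnegative, so $d_{t+1}\le m_t\le21c$.
By Eq.~\eqref{eq:logplus} and Markov's inequality,
\[
\nu(u|y)\le e^{0.95ck'}\mu_y^{k'}(u)
\]
holds with probability at least $0.052$.
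Likewise, the average of $\ln_+(\mu_y/\mu)$ over the entries of $u$ exceeds $10^3(21c+1)$ with probability at most $10^{-3}$.

Using also Eq.~\eqref{eq:subload}, we can fix $y$ so that these two bounds and $\ell(u)\le\Lambda'$ hold together with conditional probability at least $0.05$.
The set of such $u$ has $\mu_y^{k'}$-measure at least $0.05\,e^{-0.95ck'}\ge e^{-0.99ck'}$.
On it, the average of $\ln_+(\mu_y/\alpha)$ is at most $21G+10^3(21c+1)\le10^5G$.
Hence $\mu_y$, with the signs $\sigma(b)\chi(y,b)$, is the required certificate.

\emph{Case 2: $m_t-d_{t+1}>0.9c$ for all $0\le t<k-s$.}
Then $m_0>0.9c$, and the identity $m_{t+1}-m_t=(m_t-d_{t+1})/(k-t-1)$ gives
\[
m_{k-s}\ge0.9c\,[1+\ln(k/s)]\ge3.59c,\qquad D_{k-s}=D_k-s\,m_{k-s}\le0.821ck .
\]
Write $S=(u,z)$ with $|z|=s$.
Let $\mathcal G$ be the event that
\[
\nu(u)\le e^{0.85ck}\mu^{k-s}(u),\qquad \nu(z)\ge10^{-3}\mu^s(z),\qquad \ell(u)\le\Lambda' .
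\]
The first condition has probability at least $0.032$, by Eq.~\eqref{eq:logplus} and Markov's inequality.
Each of the others fails with probability at most $10^{-3}$. So $\nu(\mathcal G)\ge0.03$.

Let $w(u,z)$ be the sign of the sum in Eq.~\eqref{eq:cert} on $\mathcal G$, and zero elsewhere. Then
\[
0.03\,e^{-M}\le\sum_{b\in B_0}\beta(b)\,\E_z\Big[\sigma(b)\chi(z,b)\;\E_{u|z}\,w(u,z)\chi(u,b)\Big].
\]
Apply the Cauchy--Schwarz inequality in $(b,z)$.
With $u,u'$ drawn independently given $z$, we get
\[
\E\big[1_{\mathcal G}(u,z)1_{\mathcal G}(u',z)\,|f(u,u')|\big]\ge(0.03)^2e^{-2M}\ge2e^{-3M}.
\]
So with probability at least $e^{-3M}$, both $(u,z)$ and $(u',z)$ lie in $\mathcal G$ and $|f(u,u')|\ge e^{-3M}$.

On $\mathcal G$ we have $\nu(u'|z)\le10^3e^{ck}\mu^{k-s}(u')$.
The probability of obtaining a given $(u,u')$ with both pairs in $\mathcal G$ is therefore at most
$10^3e^{1.85ck}\mu^{k-s}(u)\mu^{k-s}(u')$.
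Let $k'=2(k-s)\ge1.9k$.
The concatenations just found have $\mu^{k'}$-measure at least
$10^{-3}e^{-3M-1.85ck}\ge e^{-0.99ck'}$.
Their load is at most $\Lambda'$, and their average of $\ln_+(\mu/\alpha)$ is at most $2G$.
Hence $\mu$, with $\sigma=1$, is the required certificate.
\end{proof}

We fix the parameters as
\begin{equation}
\eta=10^{-20},\qquad r=\lceil100\ln(6L^2/\eta)\rceil,\qquad p=\lceil6L\,3^r\rceil,\qquad q=\Big\lceil\frac{21^rp^2}{\eta^2\delta}\Big\rceil .
\end{equation}
Start from Lemma~\ref{lem:base}, with $G$ relaxed to $6L^2$, and apply Lemma~\ref{lem:step} until $c\le\eta$.
This takes at most $r$ steps.
Throughout, $k\delta\ge p^2/\eta^2$ and $M+1\le p$, so the hypotheses of Lemma~\ref{lem:step} hold.
Since $p\ge100r$, the final load parameter is at most $10^{0.03}(\Lambda_0+\delta)$.
Since $r=O(\ln L)$, we end with a certificate that has
\begin{equation}\label{eq:final}
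c\le\eta,\qquad M+1\le p,\qquad \Lambda\le2\cdot10^5\delta,\qquad G\le L^{O(1)},\qquad p^2/\eta^2\le k\delta\le L^{O(1)} .
\end{equation}

\subsection{Halving the defect}

We can now finish the proof of Proposition~\ref{prop:half}.
Let $\nu$ be the conditioned distribution of the final certificate, and let $\bar\mu$ be the distribution of one entry.
The chain rule reads $D(\nu\|\bar\mu^k)+kD(\bar\mu\|\mu)=D(\nu\|\mu^k)\le\eta k$.
So Eq.~\eqref{eq:cert} holds with probability at least $e^{-\eta k}$ under $\bar\mu^k$ as well. Moreover,
\begin{equation}\label{eq:close}
\E_{\bar\mu}\ln_+(\bar\mu/\alpha)\le G+2 .
\end{equation}

Let $\Delta=10^6\delta$ and $B_1=\{b\in B_0:\bar\mu\{a:a\sim b\}\le\Delta\}$.
The function $\bar\mu\{a:a\sim b\}=\E_\nu n_S(b)/k$ has $L^p(\beta)$ norm at most $\Lambda$ on $B_0$, by Minkowski's inequality.
Hence $\beta(B_0\setminus B_1)\le e^{-p}\le e^{-M-1}$.
Restricting the sum in Eq.~\eqref{eq:cert} to $B_1$ thus leaves a bias of at least $e^{-M-1}$.

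Let $j\le2/\delta$ be a positive even integer, so that $j(M+1)\le\eta k$.
Put $g(T)=\E_{a\sim\bar\mu}\chi(a,T)$.
Exchanging the order of summation gives
\[
\sum_{T\in B_1^j}\beta^j(T)|g(T)|^k\ge\E_{S\sim\bar\mu^k}\Big[\sum_{b\in B_1}\beta(b)\sigma(b)\chi(S,b)\Big]^j\ge e^{-2\eta k}.
\]
Consequently
\begin{equation}\label{eq:T}
\beta^j(\mathcal T)\ge e^{-3\eta k},\qquad\text{where }\ \mathcal T=\{T\in B_1^j:|g(T)|\ge e^{-3\eta}\}.
\end{equation}

We claim that there are sets $A_2,B_2$ such that, for one of the two relations,
\begin{equation}\label{eq:claim}
\bar\mu(A_2)\ge\tfrac12,\qquad\beta(B_2)\ge\exp(-L^{O(1)}),\qquad
\bar\mu\{a\in A_2:a\text{ related to }b\}\le\delta/5\ \ \text{for all }b\in B_2 .
\end{equation}

\emph{Large defect, $\delta>10^{-16}$.}
Take $j=2$. In this case $k\le L^{O(1)}$.
By Eq.~\eqref{eq:T}, there are an operator $b'$, a sign $\varsigma$, and a set $B_2$ of mass at least $\frac12e^{-3\eta k}$ on which $\varsigma\,g(b,b')\ge1-3\eta$.
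For $b\in B_2$, the equality $\chi(a,b)=\varsigma\chi(a,b')$ fails on $\bar\mu$-mass at most $1.5\eta\le\delta/5$.
Take $A_2$ to be the heavier level set of $\chi(\cdot,b')$.

\emph{Small defect, $\delta\le10^{-16}$.}
Let $R=10^9$, $j_1=\lfloor1/(10R\Delta)\rfloor\ge1$ and $j=Rj_1$.
For $T\in\mathcal T$, let $n_T(a)$ count the entries with $a\sim b_i$.
Since $j$ is even, $\chi(a,T)=(-1)^{n_T(a)}$.
Since $j\Delta\le0.1$, we have $\bar\mu\{n_T=0\}\ge0.9$.
Thus $g(T)$ is positive, and $\bar\mu\{n_T=1\}\le1.5\eta$.

Permute $T$ at random and split it as $(T',T'')$ with $|T'|=j_1$. Then
\[
\E\,\E_{a\sim\bar\mu}\big[n_{T'}(a)1_{n_{T''}(a)=0}\big]\le\E_{a\sim\bar\mu}\big[n_T(a)R^{-n_T(a)}\big]\le\frac{1.5\eta}R+\frac2{R^2}\le\frac{2.5}{R^2}.
\]
The set $\mathcal T$ is permutation-invariant.
So for at least half of its mass, the inner expectation on the left is at most $5/R^2$.
Fix $T''$ so that the corresponding $T'$ have $\beta^{j_1}$-measure at least $\frac12e^{-3\eta k}$, and define
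\[
A_2=\{a:n_{T''}(a)=0\},\qquad B_2=\Big\{b:\bar\mu\{a\in A_2:a\sim b\}\le\frac{10}{R^2j_1}\Big\}.
\]
Then $\bar\mu(A_2)\ge0.9$ and $10/(R^2j_1)\le200\Delta/R=\delta/5$.
Each of these $T'$ has at least half of its entries in $B_2$, so $2^{j_1}\beta(B_2)^{j_1/2}\ge\frac12e^{-3\eta k}$.
Since $k/j_1=O(k\delta)\le L^{O(1)}$, Eq.~\eqref{eq:claim} follows.

\medskip
In both cases, let $\beta'=\beta(\cdot|B_2)$, and let $\alpha'$ be $\bar\mu$ conditioned on $A_2\cap\{\bar\mu\le e^{10(G+2)}\alpha\}$.
By Eq.~\eqref{eq:close}, this set has $\bar\mu$-mass at least $0.4$.
The new defect is therefore at most $\delta/2$.
Both densities have grown by at most $\exp(L^{O(1)})$, which proves Proposition~\ref{prop:half}.

\subsection{From small defect to exact commutation}

Let $t=\lceil\log_2(12N)\rceil$ and apply Lemma~\ref{lem:stable} with $\kappa=100(tL^{\gamma_0}+1)$.
Start from $\alpha=\beta=\pi_0$ and $\delta=1$, and apply Proposition~\ref{prop:half} $t$ times.
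By the choice of $\kappa$, the measures $2\alpha$ and $2\beta$ remain admissible throughout.
We reach defect at most $\delta=2^{-t}\le1/(12N)$.

Let $A$ be the set of operators in the support of $\alpha$ that satisfy Eq.~\eqref{eq:degree}, so $\alpha(A)\ge1/2$.
View them as vectors in $\mathbb F_2^{2N}$ and choose an affine basis of at most $2N+1$ elements of $A$.
Let $B$ be the set of $b$ in the support of $\beta$ that are related to no basis element.
Then $\beta(B)\ge1-2\delta(2N+1)\ge1/2$.

Up to a phase, every $a\in A$ is a product of an odd number of basis elements.
So $\chi$ is constant on $A\times B$.
By Lemma~\ref{lem:stable}(iii), applied to $\alpha(\cdot|A)$ and $\beta(\cdot|B)$, the constant is $+1$.
We have found two sets that commute with each other, each of $\pi$-mass at least $\tau^\kappa e^{-\kappa/100}\ge e^{-\kappa L}$.

Define the rank of a family as the rank of its anticommutation matrix over $\mathbb F_2$. It is at most $2N$.
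The matrix of the disjoint union of $A$ and $B$ is block diagonal, so their ranks add up to at most the rank of the support of $\pi$.
Condition $\pi$ on the set of smaller rank and repeat the whole argument.
This is allowed, because all remaining operators still have $|\operatorname{Tr}(\rho P)|\ge\tau$.

After at most $\log_2(4N)$ rounds the rank is zero, which means that the remaining operators commute. Hence
\begin{equation}
\ln[1/h(\pi)]\le\kappa L\log_2(4N)=O\big(L^{\gamma_0+1}\ln^2(8N)\big).
\end{equation}
Since $L>2$, the constant can be absorbed into the exponent. This proves Theorem~\ref{thm:state}.

\section{A bound independent of system size}

For very small shadow norms, the factor $\ln^2(8N)$ dominates Theorem~\ref{thm:main}.
A different argument removes it, at the price of a worse dependence on the norm.

\begin{theorem}\label{thm:free}
For every ensemble there is a stabilizer ensemble with $\stn{P}^2\le\exp[2(\shn{P}^2-1)]$ for all Pauli operators $P$.
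\end{theorem}

\begin{proof}
Let $\varphi(x)=e^{2-2/x^2}$, with $\varphi(0)=0$.
This function is smooth and convex on $[-1,1]$, and
\begin{equation}\label{eq:phi}
x^4\varphi''(x)-x\varphi'(x)=12\,\varphi(x)\,(x^{-2}-1)>0\qquad\text{for }0<|x|<1 .
\end{equation}
Fix $\pi$ and choose a pure state that maximizes $\Phi=\sum_P\pi(P)\varphi(x_P)$, where $x_P=\langle P\rangle$.
Call $P$ active if $\pi(P)x_P\ne0$. We claim that the active operators commute.

Suppose not.
Among the active operators that anticommute with another active one, let $Q$ have the largest $|x_Q|$.
Measure $Q$ weakly, with Kraus operators $\sqrt{(1\pm sQ)/2}$ for small $s>0$.
If $P$ commutes with $Q$, the mean of $x_P$ is unchanged, so the mean of $\varphi(x_P)$ does not decrease.
If $P$ anticommutes with $Q$, then $x_P$ becomes $x_P\sqrt{1-s^2}/(1\pm sx_Q)$ with probability $(1\pm sx_Q)/2$.
A zero value stays zero. Otherwise the mean of $\varphi(x_P)$ changes by
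\[
\tfrac12s^2\big[x_P^2x_Q^2\varphi''(x_P)-x_P\varphi'(x_P)\big]+O(s^3).
\]
For active $P$ we have $|x_P|\le|x_Q|$ and $x_P^2+x_Q^2\le1$, so the bracket is positive by Eq.~\eqref{eq:phi}.
One of the two post-measurement states then has larger $\Phi$, a contradiction.

Since $\varphi\le1$, it follows that $\Phi\le h(\pi)$ for every state.
Average over the ensemble and use the convexity of $y\mapsto e^{2-2/y}$ on $[0,1]$.
This gives $\sum_P\pi(P)e^{2-2/\lambda_P}\le h(\pi)$ for all $\pi$.
By the minimax theorem, some stabilizer ensemble hits each $P$ with probability at least $e^{2-2/\lambda_P}$.
\end{proof}

\section{Discussion}

\subsection{Summary}

We have shown that stabilizer bases are optimal for single-copy Pauli estimation up to a quasi-polynomial overhead, for every family of target operators.
A family that can be learned efficiently by some measurement cannot require exponentially many Clifford measurements.
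For families of bounded cost, the overhead is bounded as well.
Table~\ref{tab:summary} compares these results with earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Source & Bound on $\Cst$ & $C=O(1)$ & $C=\operatorname{poly}(N)$\\
\midrule
From Ref.~\cite{KGKB} & $\le N^{O(C)}$ & polynomial & exponential\\
Theorem~\ref{thm:main} & $\le\exp[\ln^\gamma(8C)\ln^2(8N)]$ & quasi-polynomial & quasi-polynomial\\
Theorem~\ref{thm:free} & $\le e^{2(C-1)}$ & constant & exponential\\
From Ref.~\cite{SLH} & $\ge C^{1.03}$ for some families & & \\
\bottomrule
\end{tabular}
\caption{Cost of stabilizer measurements in terms of the cost $C$ of arbitrary single-copy measurements. The last two columns give the growth of each upper bound with $N$.}
\label{tab:summary}
\end{table}

\subsection{Connections with prior work}

\subsubsection{Optimality of Clifford measurements}

Stabilizer measurements are known to be optimal in several special cases.
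The scaling $(3/2)^k$ of Ref.~\cite{Ippoliti} for operators of full support holds against all single-copy protocols~\cite{CGY}.
Exact optimality is known for $\hbar$-perfect anticommutation graphs, among measurements on two-qubit blocks~\cite{Xu}, and for two-sided locally randomized protocols~\cite{Nie}.
It fails for a family of seven operators on three qubits~\cite{XSW}.
Theorem~\ref{thm:main} gives up exactness in order to cover every family and every measurement.

King, Gosset, Kothari and Babbush~\cite{KGKB} showed that the operators with $|\langle P\rangle|\ge\tau$ can be split into $N^{O(1/\tau^2)}$ commuting sets.
They conjectured a fractional coloring of size $O(\tau^{-2})$.
Stempin, Llorens and Huber~\cite{SLH} disproved this with examples that need size $\Omega(\tau^{-2.07})$, and asked whether some power of $1/\tau$ suffices.
Theorem~\ref{thm:state} improves the dependence on $1/\tau$ from exponential to quasi-polynomial.
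Theorem~\ref{thm:free}, applied to the Pauli orbit of a pure-state decomposition of $\rho$, gives size at most $e^{2/\tau^2}$ for any $N$.

\subsubsection{Inverse theorems}

The polynomial Freiman--Ruzsa theorem~\cite{GGMT} yields large commuting sets in the analysis of tolerant stabilizer testing~\cite{ABD,BDH,MT}.
There the operators with large expectation value number about $2^N$ and form an approximate group.
Theorem~\ref{thm:state} allows an arbitrary distribution on an arbitrarily small set, whose elements may satisfy no multiplicative relations.

The proof adapts several known ideas.
Passing to a subfamily that admits no increment is standard, and is central to Ref.~\cite{KM}.
Case 1 of Lemma~\ref{lem:step} is a form of correlation rounding by conditioning~\cite{Montanari,RT}.
The conditionally independent copies in Case 2, and the choice between conditioning and summing, follow entropic additive combinatorics~\cite{Tao,GGMT}.
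Cleaning a nearly monochromatic rectangle and halving the rank come from work on the log-rank conjecture~\cite{NW,GL}.
The proof of Theorem~\ref{thm:free} resembles the Motzkin--Straus argument~\cite{MS}, and was suggested by the potential method of Ref.~\cite{BHT}.

\subsection{Future directions}

Our results do not settle the question of Ref.~\cite{SLH} in its polynomial form.
It remains open whether $\Cst\le C^{O(1)}$, and even whether a quasi-polynomial bound holds with no dependence on $N$.
The two logarithms of $N$ enter at separate places, the number of halvings of the defect and the number of halvings of the rank, so they may be removable separately.

The exponent $\gamma$ given by the proof is large, and the rounding is not computationally efficient.
For experiments one would also like to control circuit depth.
It would be useful to know whether a shallow non-Clifford measurement can always be rounded to a shallow Clifford one.

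\end{document}
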